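# Spectral Fixed-Point Bounds for Optimal One-Bit MIMO-OFDM Detection, and the Failure of the Scalar Replica Formula under Multipath

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest error that any detector can reach in one-bit MIMO-OFDM. The number of subcarriers $W$ grows, while the multipath channel, the numbers of antennas and users, the QAM constellation and the noise level are fixed and known. We introduce a monotone map on matrix-valued functions of frequency. Its least and greatest fixed points define two unquantized, subcarrier-decoupled systems, and we prove that the optimal error lies asymptotically between their errors. The $k$th iterate of the map gives the best error of depth-$k$ FFT networks, a class that contains unfolded expectation maximization (EM). If the fixed point is unique, the bounds meet, and detectors of cost $O(W\log W)$ come arbitrarily close to the optimum. We prove uniqueness for every channel at low SNR, and with high probability at any fixed SNR for Rayleigh channels with enough antennas. We also show that the scalar replica formula used as a benchmark for quantized OFDM is wrong at low SNR for every fixed single-user, single-antenna channel of nonconstant gain. On some channels it predicts an arbitrarily small passband symbol error rate although every detector's exceeds $1/3$.

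## 1 Introduction

One-bit analog-to-digital converters make a large antenna array cheap, but they remove the main convenience of OFDM. Without quantization, an FFT turns a multipath channel into independent small detection problems. With quantization, every received bit depends nonlinearly on every symbol in the block.

A number of efficient methods exist for the resulting problem of one-bit MIMO-OFDM detection (OMOD) [1–3]. In particular, Shao, Ma, Liu and Huang [1] analyzed and accelerated the EM method for convex formulations of OMOD. They also unfolded EM into a deep network, DIEM, whose simulated error rates are well below those of the convex formulations.

### 1.1 The Problem of Interest: The Best Error Rate in OMOD

The gain of DIEM raises questions that a convergence analysis cannot answer. How much error is unavoidable? How much of it can a network with $k$ FFT pairs remove? Does the alternation between time and frequency, on which EM relies, lose anything against exhaustive Bayesian detection?

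The available answer is a replica prediction [4,5], which summarizes quantization by one scalar noise level. Two features of OMOD stand in the way of a proof. The DFT matrix is deterministic, and multipath correlates the samples that enter the quantizer. We will see that the second feature changes the answer.

### 1.2 This Work

We fix an arbitrary channel with finitely many taps and let $W\to\infty$. We construct a map $\Psi$ that acts on an $N\times N$ precision matrix $\Lambda(\omega)$, where $N$ is the number of users and $\omega$ is frequency. Our results are as follows.

1. At every SNR, no detector beats the decoupled system given by the greatest fixed point of $\Psi$.
2. The best limiting error of depth-$k$ FFT networks is that of the decoupled system $\Psi^k(0)$.
3. If the fixed point is unique, these two statements give the exact optimal bit, symbol and mean-square errors, and FFT networks approach them. We give an explicit sufficient condition for uniqueness.
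4. The scalar formula of [4] is false for fixed multipath channels, in the sense of Proposition 3.

When there are several fixed points, we obtain bounds on the optimal error but do not determine it.

### 1.3 Related Works

For generalized linear models with i.i.d. Gaussian matrices, the optimal error is known [6]. For rotationally invariant matrices, turbo-type iterations have a rigorous state evolution [7,8]. Their optimality was proved for linear models at high temperature [9], and a recent study of generalized linear models treats the Bayes risk as conjectural [10]. Our map uses the extrinsic-information rule of these iterations, and our proof uses their Haar conditioning technique.

Diagram expansions have extended state evolution to Fourier-like matrices [11–13], and we use an expansion of this kind. Optimality within a class of iterations, by orthogonalization, goes back to [14,15]. Neither line of work bounds the error of an arbitrary detector.

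The closest precedent for our converse is [16], which derives a replica fixed point from Langevin dynamics. It assumes a linear model, an i.i.d. matrix and a log-Sobolev inequality. We use the data augmentation sampler [17], viewed as alternating projections as in [18], and we need no assumption on its mixing. To our knowledge, the map $\Psi$, the converse for multipath OMOD and the failure of the scalar formula are new.

### 1.4 Organization and Notations

Section 2 states the problem and reviews the scalar prediction. Section 3 presents the results and the ideas behind them, and Section 4 concludes. The proofs are in the Appendix.

We write $\mathrm j=\sqrt{-1}$, and $\int$ denotes the average over $\omega\in[-\pi,\pi]$. Inequalities between matrix functions hold in the semidefinite order for almost every $\omega$. A matrix function applied to a stationary process acts as a filter. The norm of such a process is the $L^2$ norm of one sample. Complex Gaussian variables are zero-mean and circular unless a mean is given, and $\Phi$ is the standard normal distribution function. A map $f$ is *equivariant* if $f(\mathrm ju)=\mathrm jf(u)$.

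## 2 OMOD Problem Statement and Prior Study

### 2.1 One-Bit MIMO-OFDM Model

There are $M$ antennas, $N$ users and $L$ taps $H_0,\ldots,H_{L-1}\in\mathbb C^{M\times N}$. Let $\mathcal S$ be a square QAM constellation with $2D$ levels per dimension and unit average energy. The symbol vectors $s_w$ are i.i.d. uniform on $\mathcal S^N$. With $\omega_w=2\pi w/W$ and indices modulo $W$,

$$
x_t=\frac1{\sqrt W}\sum_w e^{\mathrm j\omega_wt}s_w,\qquad
r_t=\sum_lH_lx_{t-l}+v_t,\qquad
q_t=\operatorname{sgn}\Re r_t+\mathrm j\operatorname{sgn}\Im r_t. \tag{1}
$$

The noise $v_t$ is i.i.d. $\mathcal{CN}(0,\sigma^2I)$ with $\sigma>0$. The receiver knows $q$, the taps and $\sigma$. Put

$$
H(\omega)=\sum_lH_le^{-\mathrm j\omega l},\qquad \Lambda_{\rm uq}=H^{\sf H}H/\sigma^2,\qquad \kappa=\max_\omega\|\Lambda_{\rm uq}(\omega)\|.
$$

### 2.2 Problem Statement

Fix a compact metric space of decisions $a$ and a continuous loss $\ell(s,a)$. This covers bit errors, symbol errors and squared error. The optimal risk is

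$$
R_W^\star=\min\ \frac1W\sum_w\mathbb E\,\ell(s_w,a_w(q)),
$$

where the minimum is over all detectors, whatever their cost.

We compare it with *FFT networks*. Such a network keeps finitely many arrays, each in both domains. Every layer has two steps.

- The *time step* creates arrays by applying a map to a finite sliding window of $q$ and the earlier arrays.
- The *frequency step* creates arrays by applying a map to $\omega_w$ and the entries of the earlier arrays at subcarrier $w$.

The maps do not depend on $W$. They are continuous, have at most linear growth, and are equivariant in the array entries. After the last layer, $a_w$ is drawn from a distribution that depends continuously on $\omega_w$ and the entries at $w$. The *depth* is the number of layers.

A fixed network uses $O(1)$ FFTs and $O(W)$ evaluations of fixed maps. The algorithms GMAP-EM, GMAP-AEM, BOX-PG and DIEM of [1], with fixed parameters and $k$ iterations from zero, have this structure with depth $k$.

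### 2.3 Existing Prediction: The Scalar Replica Formula

Let ${\rm mmse}(\lambda)$ be the minimum mean-square error (MMSE) of one QAM symbol in Gaussian noise at SNR $\lambda$. Take $M=N=1$ and $\int|H|^2=1$. The prediction of [4, Eq. (31) and Remark 5] is that optimal detection sees the SNR $\eta|H(\omega)|^2$, where $\eta>0$ and $p\in(0,1]$ solve

$$
\frac1\eta=\frac{\sigma^2+p}{\mathbb E\,\iota(Z)}-p,\qquad
\frac1p=\frac1{\int|H|^2\,{\rm mmse}(\eta|H|^2)}-\eta. \tag{2}
$$

Here $\iota(z)=\Phi'(z)^2/(\Phi(z)\Phi(-z))$ and $Z\sim\mathcal N\big(0,(1-p)/(\sigma^2+p)\big)$.

## 3 Error Analysis and New Insights

### 3.1 Problem Setup and Preliminary Concepts

Our formula combines two estimation problems, neither of which involves a DFT matrix.

The first is unquantized detection on one subcarrier:

$$
\Lambda^{1/2}s+n,\qquad s\text{ uniform on }\mathcal S^N,\quad n\sim\mathcal{CN}(0,I). \tag{3}
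$$

Let $\mathcal E(\Lambda)\succ0$ be its MMSE matrix. For a function $\Lambda(\omega)$, let $R(\Lambda)$ be the optimal risk in (3), averaged over $\omega$. Without quantization, the limiting risk is $R(\Lambda_{\rm uq})$.

The second is one-bit equalization of a Gaussian signal. Given $0\preceq P(\omega)\preceq I$, let $x=\mu+e$, where $\mu$ and $e$ are independent stationary Gaussian processes on $\mathbb Z$ with spectral densities $I-P$ and $P$. Generate $r$ and $q$ from $x$ as in (1). Let $\mathcal C[P](\omega)$ be the spectral density of $x_t-\mathbb E[x_t\mid q,\mu]$.

For measurable $0\preceq\Lambda\preceq\Lambda_{\rm uq}$, define

$$
P(\Lambda)=\big(\mathcal E(\Lambda)^{-1}-\Lambda\big)^{-1},\qquad
\Psi(\Lambda)=\mathcal C[P(\Lambda)]^{-1}-P(\Lambda)^{-1}. \tag{4}
$$

**Proposition 1.** *The map $\Psi$ is well defined, preserves order, and satisfies $0\preceq\Psi(\Lambda)\preceq\Lambda_{\rm uq}$. If $\lambda\ge0$ and $\lambda I\preceq\Lambda\preceq\Lambda'\preceq\Lambda_{\rm uq}$, then*

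$$
\int\operatorname{tr}\big(\Psi(\Lambda')-\Psi(\Lambda)\big)\le\gamma(\lambda)\int\operatorname{tr}(\Lambda'-\Lambda),\qquad
\gamma(\lambda)=6N\kappa^2(1+\kappa)^4\,{\rm mmse}(\lambda). \tag{5}
$$

*The iterates $\Lambda_k=\Psi^k(0)$ increase to the least fixed point $\underline\Lambda$. The iterates $\Psi^k(\Lambda_{\rm uq})$ decrease to the greatest fixed point $\overline\Lambda$.*

Appendix A contains the proof.

### 3.2 The Main Result

**Theorem 1.** *Fix $M,N,L$, the taps, $\sigma>0$, the constellation and the loss.*

*(a) For each $k\ge1$, the risk of any depth-$k$ FFT network converges as $W\to\infty$. The infimum of these limits is $R(\Lambda_k)$.*

*(b) The optimal risk satisfies*

$$
R(\overline\Lambda)\le\liminf_{W\to\infty}R_W^\star\le\limsup_{W\to\infty}R_W^\star\le R(\underline\Lambda).
$$

*(c) If $\Psi$ has a unique fixed point $\Lambda^\star$, then $R_W^\star\to R(\Lambda^\star)$. In that case, for every $\varepsilon>0$ some FFT network has risk at most $R_W^\star+\varepsilon$ for all large $W$.*

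The proof is in Appendix B.

Part (c) restores subcarrier decoupling. For every loss, optimal one-bit detection performs like unquantized detection with $\Lambda_{\rm uq}$ replaced by $\Lambda^\star$. It also covers soft outputs: taking the quadratic loss on probability vectors shows that FFT networks approximate the exact posteriors $p(s_w\mid q)$ in mean square.

Part (a) needs no uniqueness. It limits what any training of an unfolded network in this class can achieve. The width and window length needed to approach the limit depend on the channel and the accuracy, and we do not bound them.

### 3.3 When the Bounds Meet

**Proposition 2.** *Suppose that $\Lambda_k\succeq\lambda I$ and $\gamma(\lambda)<1$ for some $k,\lambda\ge0$. Then the fixed point is unique, and $\int\operatorname{tr}(\Lambda^\star-\Lambda_{k+i})\le N\kappa\,\gamma(\lambda)^i$. The hypothesis holds in the following cases:*

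*(a) for every channel with $\kappa\le1/(4\sqrt N)$;*

*(b) with probability tending to one as $M\to\infty$, if the tap entries are i.i.d. $\mathcal{CN}(0,1)$ and $N,L,\sigma,\mathcal S$ are fixed.*

The proof is in Appendix A. In (b), the channel is drawn first and Theorem 1 is applied to that realization.

### 3.4 The Failure of the Scalar Formula

For a flat scalar channel, the fixed-point equations of (4) reduce to (2). With multipath they do not. Write $|H(\omega)|^2=\sum_lc_le^{-\mathrm j\omega l}$.

**Proposition 3.** *Let $M=N=1$ and $\int|H|^2=1$.*

*(a) Fix the channel and the constellation. For large $\sigma$, the MMSE per symbol has a limit ${\rm MMSE}_\infty$ as $W\to\infty$. For every solution of (2), as $\sigma\to\infty$,*

$$
{\rm MMSE}_\infty-\int{\rm mmse}(\eta|H|^2)=\frac{2}{3\pi^2\sigma^8}\sum_{l\ne0}\big[(\Re c_l)^4+(\Im c_l)^4\big]+O(\sigma^{-10}).
$$

*(b) For every $\delta>0$, there are a channel, a noise level, a QAM constellation and a frequency band with the following property. Every solution of (2) predicts a symbol error rate below $\delta$ on the band. For all large $W$, every detector has a symbol error rate above $1/3$ on the band.*

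The proof is in Appendix C. The sum in (a) is positive whenever $|H|$ is not constant, so the predicted error is then unattainable. Part (b) shows that the discrepancy can be large. These statements concern fixed channels. They do not rule out (2) for rich channels whose length grows with $W$.

### 3.5 Insight Behind the Results

Let $P_k=P(\Lambda_k)$ and $\mu^0=0$. The networks that approach the limit in Theorem 1(a) approximate the recursion

$$
\begin{aligned}
\nu^{k+1}&=\mathcal C[P_k]^{-1}\,\mathbb E[x\mid q,\mu^k]-P_k^{-1}\mu^k,\\
\mu^{k+1}&=P_{k+1}\big(\mathcal E(\Lambda_{k+1})^{-1}\,\mathbb E[s\mid\omega,\nu^{k+1}]-\nu^{k+1}\big).
\end{aligned}
$$

The first line plays the role of the E-step and the second that of the M-step. Unlike the E-step, the first line accounts for the error spectrum of the current estimate, so it uses neighboring samples.

The converse also comes from EM. Replace its two steps by sampling from $p(r\mid s,q)$ and $p(s\mid r)$. Start at the transmitted pair $(s,r)$, and run the chain forward and backward. Every state is a posterior sample, so no detector can do better than one that knows the long-run symbol frequencies of the chain.

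The forward chain computes these frequencies from $r$. The backward chain computes the same frequencies from $(s,q)$. We show that the information obtainable by FFT computations from *both* inputs is a channel of the form (3), whose precision is a fixed point of $\Psi$. This holds even if the chain never leaves a small part of the posterior.

## 4 Conclusion

For a fixed multipath channel and many subcarriers, the optimal OMOD error is bracketed by the extreme fixed points of a spectral map. When they coincide, the optimum is known exactly and can be approached with the FFT structure of unfolded EM. The scalar replica formula does not describe this limit. The main remaining problem is to determine the optimal error when there are several fixed points.

## Appendix

We use the following inequality of Brascamp and Lieb [19].

**Fact 1.** *If a real random vector $a$ has a log-concave density with respect to $\mathcal N(m,\Sigma)$, then $\operatorname{Var}f(a)\le\mathbb E[\nabla f^\top\Sigma\nabla f]$. In particular, $\operatorname{Cov}(a)\preceq\Sigma$.*

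Throughout, $b=H^{\sf H}v/\sigma^2$, and $q_J$ is the restriction of $q$ to a finite interval $J$.

## A Proof of Propositions 1 and 2

**Lemma 1.** *Let $0\preceq P'\preceq P\preceq I$. Couple the two Gaussian models by $\mu'=\mu+d$, with $\mu$, $d$ and $x-\mu'$ independent. Put $g=\mathbb E[b\mid q,\mu]$ and $g'=\mathbb E[b\mid q,\mu']$. Then*

$$
\mathbb E[x\mid q,\mu]=\mu+Pg,\qquad \|g'-g\|^2\le\kappa^2\int\operatorname{tr}(P-P').
$$

*Proof.* The Gaussian process $x-\mu-Pb$ is uncorrelated with $r$ and $\mu$, and hence independent of $(q,\mu)$. This gives the identity.

Given $\mu'$, the vector $r_J$ is Gaussian with mean $m=(H\mu')_J$. In real coordinates its covariance is $\Sigma\succeq\sigma_0^2I$, where $\sigma_0^2=\sigma^2/2$. Thus

$$
\mathbb E[v_J\mid q_J,\mu']=\sigma_0^2\Sigma^{-1}\big(\mathbb E[r_J\mid q_J,\mu']-m\big)=:G(q_J,m).
$$

The Jacobian of $G$ in $m$ is $\sigma_0^2(\Sigma^{-1}\operatorname{Cov}(r_J\mid q_J,\mu')\Sigma^{-1}-\Sigma^{-1})$. By Fact 1, its norm is at most one.

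Consequently, $G(q_J,m)$ is within mean-square distance $|J|\|Hd\|^2$ of $G(q_J,(H\mu)_J)$, which is a function of $(q,\mu)$. Divide by $|J|$ and let $|J|\to\infty$. Stationarity and martingale convergence give

$$
\big\|\mathbb E[v\mid q,\mu']-\mathbb E[v\mid q,\mu]\big\|\le\|Hd\|,
$$

because the second conditional mean is the projection of the first onto functions of $(q,\mu)$. Filtering by $H^{\sf H}/\sigma^2$ gives $\|g'-g\|\le\kappa\|d\|$. ∎

### A.1 Proof of Proposition 1

An extra independent Gaussian observation of precision $\Delta$ can be combined linearly with the current conditional mean. Hence

$$
\mathcal E(\Lambda+\Delta)^{-1}\succeq\mathcal E(\Lambda)^{-1}+\Delta,\qquad
\mathcal C[(P^{-1}+\Delta)^{-1}]^{-1}\succeq\mathcal C[P]^{-1}+\Delta.
$$

The first inequality shows that $P(\Lambda)$ is decreasing, with $\mathcal E(\kappa I)\preceq P(\Lambda)\preceq I$. The second then shows that $\Psi$ is increasing. Comparing $q$ with $r$ and with no observation gives $(P^{-1}+\Lambda_{\rm uq})^{-1}\preceq\mathcal C[P]\preceq P$. This proves the claimed range.

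Write $P,P'$ and $Y,Y'$ for the values of $P(\cdot)$ and $\Psi(\cdot)$ at $\Lambda,\Lambda'$. Let $\Xi,\Xi'$ be the spectral densities of $g,g'$. Lemma 1 gives $\mathcal C[P]=P-P\Xi P$. Therefore

$$
\Xi=Y(I+PY)^{-1},\qquad \Xi'=Y'(I+P'Y')^{-1}\succeq Y'(I+PY')^{-1}.
$$

The derivative of $Y\mapsto Y(I+PY)^{-1}$ in a direction $\Delta\succeq0$ is $(I+YP)^{-1}\Delta(I+PY)^{-1}$. Its trace is at least $(1+\kappa)^{-2}\operatorname{tr}\Delta$. Since $\int\operatorname{tr}(\Xi'-\Xi)=\|g'-g\|^2$, we obtain

$$
\int\operatorname{tr}(Y'-Y)\le\kappa^2(1+\kappa)^2\int\operatorname{tr}(P-P'). \tag{6}
$$

Next, differentiate along the segment from $\Lambda$ to $\Lambda'$, with $\Delta=\Lambda'-\Lambda$. From (4),

$$
-\dot P\preceq(I+P\Lambda)(-\dot{\mathcal E})(I+\Lambda P).
$$

Let $\Sigma$ be the real posterior covariance in (3), and let $\Delta_{\mathbb R}$ be the real form of $\Delta$. The MMSE derivative formula [20] reads $-\operatorname{tr}\dot{\mathcal E}=2\,\mathbb E\operatorname{tr}(\Sigma\Delta_{\mathbb R}\Sigma)$.

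We have $\Sigma\preceq3NI$, since $\|s\|^2\le3N$. We also have $\mathbb E\Sigma\preceq\frac12{\rm mmse}(\lambda)I$. Hence

$$
-\operatorname{tr}\dot P\le6N(1+\kappa)^2\,{\rm mmse}(\lambda)\operatorname{tr}\Delta.
$$

Together with (6), this proves (5).

By (5) with $\lambda=0$, the limits of the two monotone sequences are fixed points. By monotonicity, every fixed point lies between them. ∎

### A.2 Proof of Proposition 2

Uniqueness and the rate follow by applying (5) to $\underline\Lambda\preceq\overline\Lambda$ and to $\Lambda_{k+i}\preceq\Lambda^\star$. For (a), take $k=\lambda=0$. Then $\gamma(0)\le\frac38(\frac54)^4<1$.

For (b), consider the Gaussian model with $P=I$. Write $r_{t,m}=h_m^\top X_t+v_{t,m}$, where $X_t=(x_t,\ldots,x_{t-L+1})$. Averaging over the channel and noise gives

$$
\mathbb E[\bar h_mq_{t,m}\mid X_t]=\frac2{\sqrt\pi}f(X_t),\qquad f(X)=\frac X{\sqrt{\|X\|^2+\sigma^2}}.
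$$

Averaging over antennas therefore estimates $f(X_t)$ with mean-square error $O(1/M)$. Project this estimate onto the image under $f$ of the ball of radius $\log M$. Then apply $f^{-1}$, which is $O(\log^3M)$-Lipschitz there.

The resulting estimate of $x_t$ has mean-square error $O(\log^6M/M)$ on average over channels. By Markov's inequality, its error is at most $M^{-1/2}$ with probability tending to one.

For a fixed channel, the error process has mean zero and is uncorrelated at lags of $L$ or more. Thus $\mathcal C[I]\preceq2LM^{-1/2}I$, and $\Lambda_1\succeq(\sqrt M/(2L)-1)I$. With probability tending to one, $\kappa=O(M)$. Since ${\rm mmse}(\lambda)$ decays exponentially for a finite constellation, $\gamma\to0$. ∎

## B Proof of Theorem 1

### B.1 The Limit of FFT Computations

Let $\xi_w$ collect $s_w$, the DFT of the noise at $w$, and auxiliary independent $\mathcal{CN}(0,1)$ variables $n_w^i$, $i=\pm1,\pm2,\ldots$. We view an array $\phi$ in either domain, and put $\|\phi\|_W^2=W^{-1}\mathbb E\sum_w|\phi_w|^2$.

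A *polynomial array* is a fixed expression built from the components of $\xi$ by finitely many of the following operations:

- linear combination;
- multiplication by $e^{\pm\mathrm j\omega_w}$, which is a time shift;
- an entrywise equivariant polynomial in either domain.

Polynomials may contain conjugates. A monomial is equivariant when its numbers of plain and conjugated factors differ by $1$ modulo $4$.

**Lemma 2.** *There is a Hilbert space $\mathcal H=\mathcal G\oplus\mathcal Z$ in which polynomial arrays are dense, with $\|\phi\|=\lim_W\|\phi\|_W$. There are also probability spaces $\Omega_{\rm t}$ and $\Omega_{\rm f}$ with the following properties.*

*(a) $\Omega_{\rm t}$ is generated by jointly stationary Gaussian processes indexed by $\mathcal G$. The components of $\xi$ lie in $\mathcal G$.*

*(b) $\Omega_{\rm f}$ is generated by a uniform $\omega$, an independent copy of $\xi_0$, and variables indexed by $\mathcal Z$. Given $\omega$, the latter are jointly Gaussian and independent of $\xi$.*

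*(c) $\mathcal H$ is identified isometrically with the equivariant part of $L^2(\Omega_{\rm t})$, and also with that of $L^2(\Omega_{\rm f})$. The time shift corresponds to multiplication by $e^{\mathrm j\omega}$ and preserves $\mathcal G$ and $\mathcal Z$.*

*(d) At a uniformly random index in either domain, finitely many polynomial arrays converge jointly, in law and in moments, to their images. In frequency this holds jointly with $\omega_w$.*

*Proof.* **Step 1: A random transform with the same moments.** Both the DFT and the following unitary matrix satisfy $U_{w,t+1}=e^{-\mathrm j\omega_w}U_{wt}$. Index frequencies by $w=(c,k)$ and times by $t=(i,m)$, both in $\mathbb Z_B\times\{1,\ldots,K\}$. Set $W=BK$, $\omega_w=2\pi c/B$, $t+1=(i+1,m)$, and

$$
U_{wt}=B^{-1/2}e^{-2\pi\mathrm jci/B}\,U^c_{km}, \tag{7}
$$

where the $U^c$ are independent Haar unitary matrices. We claim that every joint moment in (d) converges for the DFT. We also claim that, for each large fixed $B$, it has the same limit under (7) as $K\to\infty$.

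Moments that are not invariant under $\xi\mapsto\mathrm j\xi$ vanish. Any other moment expands into finitely many sums over labelings of a tree, each divided by $W$. The vertices are time and frequency indices, and each edge carries $U_{wt}$ or $\bar U_{wt}$. A frequency vertex also carries a factor $e^{\mathrm jl\omega_w}$ and a monomial in $\xi_w$. By equivariance, the numbers of plain and conjugated $U$ and $\xi$ factors at each vertex agree modulo $4$.

Take the expectation over $\xi$ by the moment-cumulant formula. A joint cumulant of vertex monomials vanishes unless their labels coincide and their plain and conjugated $\xi$ factors balance modulo $4$. We are left with unrestricted sums over connected bipartite multigraphs. At every vertex, the numbers of $U$ and $\bar U$ edges agree modulo $4$. In particular, all degrees are even, and a vertex of degree two has one edge of each kind.

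Such a vertex can be summed out exactly:

$$
\sum_tU_{wt}\bar U_{w't}=1\{w=w'\},\qquad
\sum_we^{\mathrm jl\omega_w}U_{wt}\bar U_{wt'}=1\{t'=t-l\}.
$$

If its neighbors are distinct vertices, they merge, and any shift is absorbed into the adjacent frequency weights. If they are the same vertex, the factor is $1$ or $1\{l=0\}$, once the period exceeds all lags. Connectedness and balance are preserved.

The reduction ends in one of two ways. A single vertex gives $0$ or $1$, with the same value for both transforms. Otherwise all degrees are at least four, so the numbers of edges and vertices satisfy $E\ge2V$. The normalized sum is then at most $W^{-1}(\sqrt W\max|U_{wt}|)^E$. Its expectation tends to zero for both transforms, because Haar entries are sub-Gaussian at scale $K^{-1/2}$. This proves the claim, and shows that all moments are bounded.

**Step 2: Gaussian generators.** A *canonical list* is a finite sequence of polynomial arrays, each of one of two types. Below, $Q$ is an equivariant polynomial and $\partial_i$ is its Wirtinger derivative in $z_i$ or $u_i$.

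- Type $u$: in frequency, $u=Q(e^{\pm\mathrm j\omega},\xi,z_1,\ldots,z_p)$. The $z_i$ are earlier members of type $z$, and $\mathbb E[\partial_iQ\mid\omega]=0$ for all $i$.
- Type $z$: in time, $z=Q(u_1,\ldots,u_p)$. The $u_i$ are shifts of earlier members of type $u$, and $\mathbb E\,\partial_iQ=0$ for all $i$.

The expectations refer to *ideal laws*, defined recursively along the list. In time, the $u$'s are stationary Gaussian processes whose cross-spectra $\mathbb E[u\bar u'\mid\omega]$ are computed in frequency. In frequency, given $(\omega,\xi)$, the $z$'s are Gaussian, with covariances equal to their cross-spectra computed in time.

All these spectra are trigonometric polynomials. By Gaussian integration by parts, each $u$ and each $z$ have zero cross-spectrum under either ideal law.

We show that the moments converge to the ideal ones. By Step 1 we may use (7). For large $B$, restricting the spectra to the $B$ grid frequencies gives periodic ideal laws, and changes none of the finitely many moments involved.

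For each member we construct an ideal time array and an ideal frequency array. Their rows are i.i.d. with the periodic ideal laws, and $U$ maps one to the other up to $o_P(\sqrt K)$.

Consider a new member $z$. Its ideal time array is given by its defining polynomial. Let $\hat z^c\in\mathbb C^K$ be the $c$th DFT coefficients of its rows. Inductively, $U^c$ has been revealed on finitely many vectors with a nonsingular limiting Gram matrix. Up to $o_P(\sqrt K)$, these vectors are earlier members and span all earlier members.

By the law of large numbers and the orthogonality of the two types, the projection of $\hat z^c$ onto the revealed span is $\sum_i\beta_i\hat z_i^c+o_P(\sqrt K)$. Here the $\beta_i$ are the ideal regression coefficients on the earlier $z$'s. The squared norm of the residual, divided by $K$, tends to the ideal residual variance $\rho^2$.

If $\rho=0$, reveal nothing. Otherwise reveal the image of the residual. By Haar invariance, its direction is uniform on the orthogonal complement of the revealed images. It can therefore be written as $\rho g+o_P(\sqrt K)$, with a fresh standard Gaussian vector $g$. In either case, take $\sum_i\beta_iz_i+\rho g$ as the ideal frequency array on block $c$. It has the required law. Members of type $u$ are handled in the same way with $(U^c)^{\sf H}$.

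The actual arrays stay within $o_P(\sqrt K)$ of the ideal ones. Unitary maps preserve this property. Polynomials preserve it by Hölder's inequality, since all moments are bounded. Bounded moments also give uniform integrability, so the expected moments converge.

**Step 3: Completion.** Canonical lists can be concatenated, and their ideal laws are consistent. These laws define $\Omega_{\rm t}$ and $\Omega_{\rm f}$.

Every member has a polynomial representation in both domains. An equivariant frequency polynomial $Q$ equals a new $u$ plus $\sum_i\mathbb E[\partial_iQ\mid\omega]z_i$. An equivariant time polynomial equals a new $z$ plus $\sum_i\mathbb E[\partial_iQ]u_i$. By induction, every polynomial array is a linear combination of shifts of members.

The ideal laws of the generators have exponential moments. They are therefore determined by their moments, which gives (d), and polynomials are dense in both $L^2$ spaces. Parseval's identity shows that the two norms agree. Taking $\mathcal G$ and $\mathcal Z$ to be the closed spans of the shifts of the two types proves (a)–(c). ∎

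We say that a sequence of arrays $\phi_W$ *realizes* $\phi\in\mathcal H$ if, for every $\varepsilon>0$, some polynomial array $p$ satisfies $\|\phi-p\|<\varepsilon$ and $\limsup_W\|\phi_W-p\|_W<\varepsilon$. By Lemma 2(d), realizing arrays converge jointly in law and in second moments.

Let $f$ be an equivariant entrywise map, in either domain, that has linear growth and is continuous at almost every value of its limiting arguments. Then $\|f(\phi_W)-p\|_W\to\|f(\phi)-p\|$ for every polynomial array $p$. Hence $f(\phi_W)$ realizes $f(\phi)$. This applies to the quantizer and to every step of an FFT network.

### B.2 Gaussian Observations in the Limit

A *module* is a closed subspace of $\mathcal H$ that is invariant under both shifts, and hence under bounded filters. We write $\Pi_C$ for the projection onto $C$, and $[\phi,\psi]=\mathbb E[\phi\psi^{\sf H}\mid\omega]$ for the cross-spectrum. An element is orthogonal to a module exactly when its cross-spectra with that module vanish. The symbols $s$ and $x$ denote the same vector of elements, seen in the two domains.

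Let $\mathcal X,\mathcal V,\mathcal R,\mathcal N_+,\mathcal N_-$ be the modules generated by $s$, $v$, $r$, $(n^i)_{i>0}$ and $(n^i)_{i<0}$. Define

$$
\mathcal Y=\mathcal V\oplus\mathcal N_+\oplus\mathcal N_-\oplus\mathcal Z,\qquad
\mathcal L=\mathcal H\ominus\mathcal Y,\qquad
\mathcal L'=\mathcal R\oplus\mathcal Z.
$$

Then $\mathcal X\subset\mathcal L\subset\mathcal G$. In time, $\mathcal L$ is Gaussian and independent of $v$. In frequency, given $\omega$, $\mathcal Y$ is Gaussian and independent of $s$.

For $g\in\mathcal Y$, put $X(g)=g+[g,b]s$. This map is bounded above and below and commutes with filters. It sends $v$ to $r$ and fixes $\mathcal N_\pm$ and $\mathcal Z$.

For modules $C\subset\mathcal G$ and $C'\subset\mathcal X\oplus\mathcal Y$, define the modules

$$
\begin{aligned}
\mathsf T(C)&=\{\phi\in\mathcal H:\ \phi\text{ is }\sigma(q,C)\text{-measurable on }\Omega_{\rm t}\},\\
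\mathsf F(C')&=\{\phi\in\mathcal H:\ \phi\text{ is }\sigma(\omega,C')\text{-measurable on }\Omega_{\rm f}\}.
\end{aligned}
$$

All $\sigma$-fields are completed.

**Lemma 3.** *We have $\mathsf T(C)=\overline{C+(\mathsf T(C)\cap\mathcal L')}$ and $\mathsf F(C')=\overline{C'+(\mathsf F(C')\cap\mathcal L)}$.*

*Proof.* Elements $\phi=f(q_J,c_1,\ldots,c_p)$, with $c_i\in C$ and with $f$ and its derivatives bounded, are dense in $\mathsf T(C)$. Put $c=\sum_i\mathbb E[\partial_if]c_i$. Every $g\in\mathcal G\ominus\mathcal R$ is independent of $r$. Gaussian integration by parts therefore gives $\mathbb E[\phi\bar g]=\mathbb E[c\bar g]$. Thus $\phi-c\in\mathcal L'$.

For the second identity, take $\phi=f(\omega,c_1,\ldots,c_p)$ and $c=\sum_i\mathbb E[\partial_if\mid\omega]c_i$. Integration by parts given $(\omega,s)$ shows that $\phi-c\perp\mathcal Y$. ∎

**Lemma 4.** *Let $C\subset\mathcal L$ and $C'\subset\mathcal L'$ be modules. Put $\mu=\Pi_Cs$ and $P=[s-\mu,s-\mu]$.*

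*(a) The projection of $s$ onto $\mathsf T(C)$ has error spectrum $\mathcal C[P]$.*

*(b) Given $\omega$, observing $C'$ is equivalent to (3), with a precision $0\preceq\Lambda\preceq\Lambda_{\rm uq}$. In particular, the projection of $s$ onto $\mathsf F(C')$ has error spectrum $\mathcal E(\Lambda)$.*

*(c) The projection of $s$ onto $\overline{C+C'}$ has error spectrum $(I+P\Lambda)^{-1}P$.*

*Proof.* Part (a) holds because $C$, $x-\mu$ and $v$ are independent on $\Omega_{\rm t}$.

For (b), write $C'=X(Y)$ for a module $Y\subset\mathcal Y$. Put

$$
\zeta=\Pi_Yb,\qquad \Lambda=[\zeta,\zeta]\preceq[b,b]=\Lambda_{\rm uq},\qquad \nu=X(\zeta)=\Lambda s+\zeta.
$$

If $g\in Y$ has $[g,\zeta]=0$, then $X(g)=g$ is independent of $(s,\zeta)$ given $\omega$. So $\nu$ is sufficient, and it is equivalent to (3).

For (c), put $e=(I+P\Lambda)^{-1}(s-\mu-P\zeta)$. Then $s-e=(I+P\Lambda)^{-1}(\mu+P\nu)$ lies in $C+C'$. Both $s-\mu$ and $\zeta$ are orthogonal to $C$. For $g\in Y$,

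$$
[s-\mu-P\zeta,X(g)]=P[b,g]-P[\zeta,g]=0.
$$

Thus $e$ is the projection error, and $[e,e]=[e,s]=(I+P\Lambda)^{-1}P$. ∎

Now let $\mathcal D\subset\mathcal X\oplus\mathcal V\oplus\mathcal N_+\oplus\mathcal N_-$ be a module of extra inputs. Starting from $C_0=C_0'=\mathcal D$, define

$$
C'_{k+1}=\overline{\mathcal D+(\mathsf T(C_k)\cap\mathcal L')},\qquad
C_{k+1}=\overline{\mathcal D+(\mathsf F(C'_{k+1})\cap\mathcal L)}. \tag{8}
$$

Both sequences increase. By definition, $C_k\subset\mathsf F(C_k')$ and $C'_{k+1}\subset\mathsf T(C_k)$. Lemma 3 then gives

$$
\mathsf T(C_k)\subset\mathsf F(C'_{k+1})\subset\mathsf T(C_{k+1}). \tag{9}
$$

By martingale convergence, the closures of the unions satisfy $\mathsf T(C_\infty)=\mathsf F(C'_\infty)$. This space contains the limit of every fixed computation from $q$ and $\mathcal D$ by FFTs and the entrywise maps of Section B.1.

### B.3 Proof of Part (a)

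Take $\mathcal D=0$. By Lemma 3,

$$
\mathsf T(C_k)=\overline{C_k+C'_{k+1}},\qquad \mathsf F(C'_{k+1})=\overline{C'_{k+1}+C_{k+1}}.
$$

Equating the error spectra in Lemma 4 gives exactly the two relations in (4). By induction, $C_k'$ has precision $\Lambda_k$ and $C_k$ has error spectrum $P(\Lambda_k)$.

By (9), the time step of layer $k$ realizes elements of $\mathsf T(C_{k-1})$. The frequency step realizes elements of $\mathsf F(C_k')$. The risk of a depth-$k$ network therefore converges to that of a rule based on $(\omega,C_k')$, which is at least $R(\Lambda_k)$.

Conversely, network outputs are dense in these spaces. Functions of $q_J$ are dense in $\mathsf T(0)$. If the outputs of one step are dense, they generate the $\sigma$-field of the next step. Bounded continuous functions of finitely many of them are then dense at that step, and can be made equivariant by averaging over the four rotations. Finitely many networks can be run in parallel at the same depth.

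In the same way, continuous randomized rules based on finitely many outputs approximate the Bayes rule given $(\omega,C_k')$. This proves (a). Since $R(\Lambda_k)\to R(\underline\Lambda)$ by dominated convergence, it also proves the upper bound in (b).

### B.4 The Information Common to $r$ and $(s,q)$

Let $(A_+,A_+')$ be the limit of (8) for $\mathcal D=\mathcal R\oplus\mathcal N_+$. Let $(A_-,A_-')$ be the limit for $\mathcal D=\mathcal X\oplus\mathcal N_-$. Define

$$
\mathcal I=\mathsf T(A_-)\cap\mathsf T(A_+)=\mathsf F(A_-')\cap\mathsf F(A_+').
$$

From (8), we have $A_-\subset\mathcal L\oplus\mathcal N_-$ and $A_+\perp\mathcal N_-$. Likewise, $A_+'\subset\mathcal L'\oplus\mathcal N_+$ and $A_-'\perp\mathcal N_+$. Therefore

$$
A_-\cap A_+\subset\mathcal L,\qquad A_-'\cap A_+'\subset\mathcal L'. \tag{10}
$$

**Lemma 5.** *On $\Omega_{\rm f}$, we have $\sigma(\omega,A_-')\cap\sigma(\omega,A_+')=\sigma(\omega,A_-'\cap A_+')$.*

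*Proof.* There are modules $Y_\pm\subset\mathcal Y$ with $A_+'=X(Y_+)$ and $A_-'=\mathcal X\oplus Y_-$. The two $\sigma$-fields are thus $\sigma(\omega,s,X(Y_-))$ and $\sigma(\omega,X(Y_+))$.

Their intersection depends only on the null sets of the measure. We may therefore reweight by the positive density $\exp(-2\Re(s^{\sf H}b)-s^{\sf H}\Lambda_{\rm uq}s)$. Under the new measure, given $\omega$, the family $X(g)$ is independent of $s$ and has the original law of the family $g$.

Consider the variables

$$
\chi(\omega,s)\exp\big(2\Re X(g)-[g,g]\big),\qquad \chi\text{ and }[g,g]\text{ bounded}.
$$

They span a dense subspace of $L^2$. Conditioning on either $\sigma$-field replaces $g$ by its projection onto $Y_-$ or $Y_+$. Conditioning on the second also averages $\chi$ over $s$.

By von Neumann's theorem, alternating projections onto two closed subspaces converge to the projection onto their intersection. Apply this both in $L^2$ and in $\mathcal Y$. The conditional expectation of each displayed variable on the intersection is then a function of $\omega$ and $X(Y_-\cap Y_+)$. Finally, $X(Y_-\cap Y_+)\subset A_-'\cap A_+'$. ∎

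**Lemma 6.** *The projection $\Pi_{\mathcal I}s$ lies in $\mathsf T(A_-\cap A_+)$.*

*Proof.* The operator $\Pi_{A_-}\Pi_{A_+}$ on $A_-$ is a positive contraction that commutes with shifts. Let $C_\varepsilon$ be its spectral subspace for $(1-\varepsilon,1]$. These modules decrease to $A_-\cap A_+$ as $\varepsilon\downarrow0$. We claim that every square-integrable, $\sigma(q,A_-)$-measurable $\phi$ satisfies

$$
\mathbb E\operatorname{Var}(\phi\mid q,C_\varepsilon)\le\varepsilon^{-1}\,\mathbb E\operatorname{Var}(\phi\mid A_+). \tag{11}
$$

By density, take a bounded real $\phi=f(q_J,c,a)$. Here $c$ consists of finitely many elements of $C_\varepsilon$. The vector $a$ consists of the real and imaginary parts of finitely many elements of $A_-\ominus C_\varepsilon$, normalized to have identity covariance.

Write $a=a'+a''$, with $a'=\mathbb E[a\mid A_+]$. The spectral decomposition gives

$$
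\operatorname{Cov}(a')\preceq(1-\varepsilon)I,\qquad \operatorname{Cov}(a'')\succeq\varepsilon I.
$$

It also shows that $a'$ is independent of $C_\varepsilon$, and that $a''$ is independent of $(A_+,C_\varepsilon)$.

Since $\mathcal R\subset A_+$, the process $q$ is $A_+$-measurable. Hence $\mathbb E[\phi\mid A_+,C_\varepsilon]=h(q_J,c,a')$, where $h$ is $f$ smoothed by $a''$. Differentiating the Gaussian kernel and using the Cauchy–Schwarz inequality gives

$$
\|\nabla_{a'}h\|^2\le\varepsilon^{-1}\operatorname{Var}(\phi\mid A_+,C_\varepsilon).
$$

Given $(q_J,C_\varepsilon)$, the density of $a'$ relative to its Gaussian law is proportional to $\Pr(q_J\mid a',C_\varepsilon)$. This is a Gaussian orthant probability with mean affine in $a'$, so it is log-concave. Fact 1 and the law of total variance yield

$$
\mathbb E\operatorname{Var}(\phi\mid q_J,C_\varepsilon)\le\Big(1+\frac{1-\varepsilon}\varepsilon\Big)\mathbb E\operatorname{Var}(\phi\mid A_+,C_\varepsilon).
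$$

This implies (11).

The right side of (11) vanishes on $\mathcal I$. Therefore

$$
\mathsf T(A_-\cap A_+)\subset\mathcal I\subset\mathsf T(C_\varepsilon).
$$

Each $C_\varepsilon$ is independent of $v$, and $\Pi_{C_\varepsilon}s\to\Pi_{A_-\cap A_+}s$. Lemma 1 thus gives $\mathbb E[x\mid q,C_\varepsilon]\to\mathbb E[x\mid q,A_-\cap A_+]$ in $L^2$. The projection onto the intermediate space $\mathcal I$ must equal this limit. ∎

Put $C=\mathcal I\cap\mathcal L$ and $C'=\mathcal I\cap\mathcal L'$, and let $P$ and $\Lambda$ be as in Lemma 4. Lemma 5 and (10) give $\mathcal I=\mathsf F(C')$. Also $\mathsf T(C)\subset\mathcal I$, because $C$ is measurable with respect to both $\sigma(q,A_\pm)$. Lemmas 3 and 6, with (10), now give

$$
\Pi_{\mathcal I}s\in\mathsf T(C)\subset\overline{C+C'}\subset\mathcal I=\mathsf F(C').
$$

The three projections in Lemma 4 therefore coincide:

$$
\mathcal C[P]=(I+P\Lambda)^{-1}P=\mathcal E(\Lambda).
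$$

Since $\mathcal E(\Lambda)\succ0$, these equations say that $P=P(\Lambda)$ and $\Psi(\Lambda)=\Lambda$. In particular,

$$
\Lambda\preceq\overline\Lambda. \tag{12}
$$

### B.5 Proof of Parts (b) and (c)

At finite $W$, set $(s^0,r^0)=(s,r)$. For $k\ge0$, draw

$$
s^{k+1}\sim p(s\mid r^k),\qquad r^{k+1}\sim p(r\mid s^{k+1},q).
$$

For $k\le0$, draw

$$
r^{k-1}\sim p(r\mid s^k,q),\qquad s^{k-1}\sim p(s\mid r^{k-1}).
$$

Given $q$, this is a two-sided stationary Gibbs sampler. Use fresh arrays $n^i$, with $i>0$ in the forward direction and $i<0$ in the backward direction. Both sampling steps are entrywise maps of the kind allowed in Section B.1, as we now check.

The law $p(s\mid r)$ factorizes over subcarriers. Sample each factor by inversion, using the uniform variable $e^{-|n_w|^2}$. To make the map equivariant, first rotate the input by the power of $\mathrm j$ that brings $n_w$ to the first quadrant, and then rotate the output back. This map is bounded. It is almost surely continuous under the limit law, since $n_w$ is independent of its other arguments.

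The law $p(r\mid s,q)$ factorizes over real time samples. Consider a sample with unconditioned mean $m$, sign $y$ and a real standard Gaussian input $n$. With $\sigma_0=\sigma/\sqrt2$, output

$$
m+\sigma_0y\,\tau(ym/\sigma_0,yn),\qquad \tau(a,n)=\Phi^{-1}\big(\Phi(-a)+\Phi(a)\Phi(n)\big).
$$

This map is continuous and odd in $(m,y,n)$, so applying it to real and imaginary parts is equivariant. It has linear growth, because $\tau\ge n$ and $\Phi(-\tau)=\Phi(a)\Phi(-n)$.

It follows that $s^k$ realizes an element of $\mathsf F(A_+')$ for $k\ge1$, and of $\mathsf F(A_-')$ for $k\le0$. On $\Omega_{\rm f}$, these elements form a stationary sequence in $\mathcal S^N$.

By the ergodic theorem, the empirical distributions of $s^1,\ldots,s^K$ and of $s^{-1},\ldots,s^{-K}$ have the same limit $\varpi$. Moreover, the conditional law of $s^0$ given $\varpi$ is $\varpi$. By Lemma 5, $\varpi$ is a function of $(\omega,C')$.

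Let $\varrho(\varpi)=\min_a\sum_s\varpi(s)\ell(s,a)$, which is continuous. At finite $W$, let $\varpi_{K,w}$ be the empirical distribution of $s_w^1,\ldots,s_w^K$. Each pair $(s^k,q)$ has the law of $(s,q)$. Every detector therefore satisfies

$$
\frac1W\sum_w\mathbb E\,\ell(s_w,a_w(q))
=\frac1W\sum_w\mathbb E\,\frac1K\sum_{k=1}^K\ell(s_w^k,a_w(q))
\ge\frac1W\sum_w\mathbb E\,\varrho(\varpi_{K,w}).
$$

The right side does not depend on the detector. Letting $W\to\infty$ and then $K\to\infty$ gives $\liminf_WR_W^\star\ge\mathbb E\varrho(\varpi)$.

The last quantity is the risk of a rule based on $(\omega,C')$. By Lemma 4(b) and (12), it is at least $R(\Lambda)\ge R(\overline\Lambda)$. This completes (b), and (c) follows from (a) and (b). ∎

## C Proof of Proposition 3

### C.1 Proof of Part (a)

Put $\epsilon=\sigma^{-2}$. For small $\epsilon$, Proposition 2 and Theorem 1 give ${\rm MMSE}_\infty=\int{\rm mmse}(\Lambda^\star)$.

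For symmetric inputs of bounded support, ${\rm mmse}$ is smooth at zero, and ${\rm mmse}(\lambda)=1-\lambda+\lambda^2+O(\lambda^3)$ [21]. Hence $1-P(\Lambda^\star)=O(\epsilon^3)$. By (6),

$$
\int|\Lambda^\star-\Lambda_1|=O(\epsilon^5). \tag{13}
$$

To compute $\Lambda_1$, we show that $\mathbb E[x\mid q]$ is nearly linear in the Gaussian model with $P=1$. Let $u_i$ and $y_i$ be the real coordinates of $\sqrt2Hx/\sigma$ and $q$. Put $\psi=\Phi'/\Phi$ and $\beta_i=y_i\psi(y_iu_i)$. The covariance of $u$ is banded, with entries $O(\epsilon)$ and diagonal $\epsilon$.

Let $\chi$ be a real linear function of finitely many $x_t$, and let $f$ be a polynomial. Gaussian integration by parts, first given $q_J$ and then as $J$ grows, gives

$$
\mathbb E[\chi f(u_i)\mid q]=\mathbb E\Big[\operatorname{Cov}(\chi,u_i)f'(u_i)+f(u_i)\sum_k\operatorname{Cov}(\chi,u_k)\beta_k\ \Big|\ q\Big]. \tag{14}
$$

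Take $\chi=u_i$ and $f(u)=1,u,u^2$ in turn, and use $\beta_k=\psi(0)y_k+O(|u_k|)$. With errors measured in $L^2$, we get

$$
\mathbb E[u_i\mid q]=O(\epsilon),\qquad \mathbb E[u_i^2\mid q]=\epsilon+O(\epsilon^2),\qquad \mathbb E[u_i^3\mid q]=O(\epsilon^2).
$$

A third-order Taylor expansion of $\psi$ then yields

$$
\mathbb E[\beta_i\mid q]=\big(\psi(0)+\tfrac12\psi''(0)\epsilon\big)y_i+\psi'(0)\,\mathbb E[u_i\mid q]+O(\epsilon^2).
$$

Substituting into (14) with $f=1$ shows that $\mathbb E[u_i\mid q]$, and hence $\mathbb E[\beta_i\mid q]$, is linear in $y$ up to $O(\epsilon^2)$. Now let $\chi$ be a coordinate of $x_t$, whose covariances with $u$ are $O(\epsilon^{1/2})$. We find that $\mathbb E[x\mid q]$ is linear up to $O(\epsilon^{5/2})$.

By equivariance, the best linear estimator is complex-linear. Write its error spectrum as $1/(1+\Lambda_{\rm lin})$. We have shown that

$$
\int|\Lambda_1-\Lambda_{\rm lin}|=O(\epsilon^5). \tag{15}
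$$

By Bussgang's theorem and the arcsine law, a multiple of $q$ equals $r+d$, with $d$ uncorrelated with $(x,v)$. The autocovariance of $d$ is $(1+\sigma^2)(\arcsin\rho_l-\rho_l)$. Here $\arcsin$ acts on real and imaginary parts, $\rho_0=1$, and $\rho_l=c_l/(1+\sigma^2)$ for $l\ne0$. Putting $1/\eta_0=\frac\pi2\sigma^2+\frac\pi2-1$, we obtain

$$
\Lambda_{\rm lin}=|H|^2\Big(\eta_0-\frac{\eta_0^2\epsilon^2}6\sum_{l\ne0}\big[(\Re c_l)^3+\mathrm j(\Im c_l)^3\big]e^{-\mathrm j\omega l}\Big)+O(\epsilon^5). \tag{16}
$$

Now consider (2). Since $\iota\le1$, we have $\eta\le\epsilon$, and thus $1-p=O(\epsilon)$. Insert the expansion $\iota(z)=\frac2\pi(1-(1-\frac2\pi)z^2)+O(z^4)$ into the first equation. The terms linear in $1-p$ cancel, leaving $1/\eta=1/\eta_0+O(\epsilon^3)$. So $\eta=\eta_0+O(\epsilon^5)$.

Combining this with (13), (15) and (16) gives $\int\big|\eta|H|^2-\Lambda^\star\big|=O(\epsilon^4)$ and

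$$
\int(\eta|H|^2-\Lambda^\star)=\frac{2\epsilon^4}{3\pi^2}\sum_{l\ne0}\big[(\Re c_l)^4+(\Im c_l)^4\big]+O(\epsilon^5).
$$

The claim follows because ${\rm mmse}'=-1+O(\epsilon)$ on the relevant range. ∎

### C.2 Proof of Part (b)

Let $\beta$ be small. Take the band $|\omega|\le\pi\beta$, the noise level $\sigma=\beta^2$, and $2D\sim\beta^{-0.9}$. By truncating a Fourier series, choose a finite channel with

$$
\int|H|^2=1,\qquad \int\big||H|^2-\beta^{-1}1_{\rm band}\big|\le\beta^5/2.
$$

Consider any solution of (2). From $\eta\le\beta^{-4}$ and ${\rm mmse}(\lambda)\le1/(1+\lambda)$, we get $\int|H|^2{\rm mmse}(\eta|H|^2)\le3\beta/(2\eta)$. Hence $p\le2\beta/\eta$.

From $\iota(z)\ge\frac2\pi e^{-z^2}$, we get $\eta\ge1/(3\sqrt{\sigma^2+p})$. Thus $1/9\le\beta^4\eta^2+2\beta\eta$, which forces $\eta\ge1/(19\beta)$.

The predicted SNR is therefore at least $1/(38\beta^2)$ on all but a fraction $\beta^5$ of the band. Since $D^2=o(\beta^{-2})$, the predicted symbol error rate tends to zero with $\beta$.

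On the other hand, consecutive real parts of $r$ have correlation $1-\pi^2\beta^2/6+O(\beta^4)$, and so do consecutive imaginary parts. By Lemma 2, their average sign-change probability converges, as $W\to\infty$, to some $\theta\sim\beta/\sqrt3$. The entropy of $q$ is thus at most $2Wh_2(\theta)+o(W)$, where $h_2$ is the binary entropy.

The band carries $\beta W+O(1)$ independent symbols. By Fano's inequality, the limit inferior of the symbol error rate of any detector on the band is at least

$$
1-\frac{2h_2(\theta)/\beta+\log2}{2\log(2D)}.
$$

As $\beta\to0$, this tends to $1-1/(0.9\sqrt3)>1/3$. ∎

## References

[1] M. Shao, W.-K. Ma, J. Liu and Z. Huang, "Accelerated and deep expectation maximization for one-bit MIMO-OFDM detection," arXiv:2210.03888.

[2] C. Studer and G. Durisi, "Quantized massive MU-MIMO-OFDM uplink," arXiv:1509.07928.

[3] S. H. Mirfarshbafan, M. Shabany, S. A. Nezamalhosseini and C. Studer, "Algorithm and VLSI design for 1-bit data detection in massive MIMO-OFDM," arXiv:2009.02068.

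[4] H. Wang, C.-K. Wen and S. Jin, "Bayesian optimal data detector for mmWave OFDM system with low-resolution ADC," arXiv:1704.03591.

[5] H. He, C.-K. Wen and S. Jin, "Bayesian optimal data detector for hybrid mmWave MIMO-OFDM systems with low-resolution ADCs," arXiv:1803.09190.

[6] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *PNAS*, 2019.

[7] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[8] K. Takeuchi, "Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements," *IEEE Trans. Inf. Theory*, 2020.

[9] Y. Li, Z. Fan, S. Sen and Y. Wu, "Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature," *IEEE Trans. Inf. Theory*, 2024.

[10] Y. Zhang, H. C. Ji, R. Venkataramanan and M. Mondelli, "Optimal estimation in orthogonally invariant generalized linear models: Spectral initialization and approximate message passing," arXiv:2602.09240.

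[11] R. Dudeja, Y. M. Lu and S. Sen, "Universality of approximate message passing with semirandom matrices," *Ann. Probab.*, 2023.

[12] T. Wang, X. Zhong and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," *Ann. Appl. Probab.*, 2024.

[13] N. Gorini, C. Jones, D. Kunisky and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.

[14] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

[15] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," *Inf. Inference*, 2024.

[16] Z. Fan, J. Ko, B. Loureiro, Y. M. Lu and Y. Shen, "Dynamical mean-field analysis of adaptive Langevin diffusions: Replica-symmetric fixed point and empirical Bayes," arXiv:2504.15558.

[17] J. H. Albert and S. Chib, "Bayesian analysis of binary and polychotomous response data," *J. Amer. Statist. Assoc.*, 1993.

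[18] P. Diaconis, K. Khare and L. Saloff-Coste, "Stochastic alternating projections," *Illinois J. Math.*, 2010.

[19] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, 1976.

[20] G. Reeves, H. D. Pfister and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," *ISIT*, 2018.

[21] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.
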